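# Distribution-Free Prediction of Velocities and the Limits of Learning Time Dynamics from Sparse Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivatives of sparsely observed curves are usually recovered by best linear prediction, which is optimal for Gaussian data. We study what can be learned without Gaussianity when each subject has a fixed number $m\ge1$ of visits at independent random times, with i.i.d. additive errors.

The best predictor of a subject's velocity at one of its visits turns out to be the slope of a conditional quantile curve of the observations. Neither the law of the curves nor that of the errors has to be known. If the curves lie in a Hölder ball of order $\alpha>1$, this function of $2m$ variables can be learned from $n$ subjects with excess risk of order $n^{-2(\alpha-1)/(2\alpha+1)}$, which is the minimax rate. The unknown error density must have smoothness above $2(\alpha-1)/3$ and satisfy a tail condition that all Gaussian densities meet.

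We also give two complete identification criteria, for compactly supported laws of the curves and a known error density. A continuous feature of a curve has an identified best predictor exactly when it depends only on the values and velocities at the visits and is affine in each velocity. For infinitely smooth curves, the identified population means of continuous, polynomially bounded functions of derivatives at one time are characterized by determinantal differential equations. In particular, a nonlinear dynamic equation of order $\nu$ needs exactly $\nu$ visits, and the distribution of the $\nu$th derivative needs exactly $\nu+1$.

**Keywords:** Best prediction, Conditional quantiles, Derivatives, Empirical Bayes, Empirical dynamics, Identifiability, Minimax rate.

## 1. Introduction

Longitudinal studies often ask how fast an individual is changing, although they record only a few noisy values per individual. Information must then be borrowed from other subjects. Liu and Müller (2009) did this by differentiating the principal component representation of Yao, Müller and Wang (2005). Dai, Müller and Tao (2018) expanded the derivative process in its own eigenfunctions and recovered the resulting derivative principal component scores (DPCs) by best linear unbiased prediction (BLUP).

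Later work includes spline estimates of derivative covariances (Zhu et al. 2026), optimal rates for mean derivatives (Berger and Holzmann 2025), and Gaussian predictive distributions for scores (Gajardo, Dai and Müller 2021). At the population level, Müller and Yao (2010) obtained linear dynamic equations from sparse Gaussian data, and Verzelen, Tao and Müller (2012) obtained nonlinear ones from dense data.

As Dai, Müller and Tao point out, their BLUP is the best predictor when curves and errors are jointly Gaussian. Otherwise it can miss almost all of the predictable variation (Section 5). There is a basic obstacle to doing better. A derivative involves the curve at a time other than the $m$ visit times, so its best predictor appears to depend on $(m+1)$-dimensional marginals. The data reveal only $m$-dimensional marginals. Robbins (1956) met the same obstacle in the binomial empirical Bayes problem.

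This paper determines where the obstacle is real and gives a rate-optimal velocity predictor where it is not. There are four main results.

1. The best predictor of the velocity at a visit is an explicit functional of the distribution of the data, for every $m\ge1$ and without knowledge of the error law (Theorem 1).
2. Values and velocities at the visits, combined so as to be affine in each velocity, are the only continuous features with identified best predictors (Theorem 2). In particular, the data cannot certify that the BLUPs of the DPCs are optimal.
3. For smooth curves, the identified population means of functions of derivatives at one time are described by an explicit system of differential equations (Theorem 3).
4. For fixed $m$, under smoothness and tail conditions, the best velocity predictor can be learned at the rate at which a single mean derivative can be estimated, and no faster (Theorems 4 and 5).

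For one visit without error, the formula in Theorem 1 is the one-dimensional continuity equation (Ambrosio, Gigli and Savaré 2008). Abramson and Müller (1994) used quantile curves to recover direction fields from cross-sectional data. Recent work on dynamics from snapshots includes Guan, Atanackovic and Neklyudov (2026) and arXiv:2612.36014. In several dimensions a continuity equation does not determine its velocity field. The observation used here is that each visit has its own time variable, so that there are $m$ one-dimensional equations, and additive errors preserve all of them.

The formula plays the role that Tweedie's formula plays for normal means (Efron 2011; Jiang and Zhang 2009; Soloff, Guntuboyina and Sen 2021). That formula concerns the values $X(T_j)$ and requires Gaussian errors of known variance. The identification proofs draw on the classical theory of Hankel determinants. The estimator combines the weights of Gasser and Müller (1984), the sparse tensor products of Smolyak (1963), and a variance bound for Latin hypercubes (Owen 1997).

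Section 2 treats identification, Section 3 constructs the estimator, and Section 4 gives its rates. Examples follow in Section 5, and proofs are in the Appendix.

## 2. Identifying Derivatives of Random Trajectories

### 2.1 Sampling Model and Best Predictors

We observe $(T_{ij},Y_{ij})$, where

$$
Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}
$$

The following conditions are in force throughout.

- The $X_i$ are i.i.d. with law $\pi$ on $C^1[0,1]$, and $E\sup|X'|<\infty$.
- The $T_{ij}$ are i.i.d. with a density $f\ge f_0>0$ on $[0,1]$.
- The $\epsilon_{ij}$ are i.i.d. with a positive, bounded, continuous density $g$.
- Curves, times and errors are independent.

Write $(X,\mathbf T,\mathbf Y)$ for a generic subject, and $x(\mathbf t)=(x(t_1),\dots,x(t_m))$. The conditional density of $\mathbf Y$ given $\mathbf T=\mathbf t$ is

$$
p(\mathbf y\mid\mathbf t)=E\prod_{j=1}^m g(y_j-X(t_j)).
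$$

Under squared error, the best predictor of a feature $F(X)$ is

$$
F_\pi(\mathbf t,\mathbf y)=\frac{E\{F(X)\prod_j g(y_j-X(t_j))\}}{p(\mathbf y\mid\mathbf t)}. \tag{2}
$$

For $F(x)=x'(t_j)$ we denote it by $v_j(\mathbf t,\mathbf y)$. The DPCs are the features $\int(X'-EX')\phi_{k,1}$, where the $\phi_{k,1}$ are the eigenfunctions of the covariance of $X'$.

### 2.2 A Representation for Velocities

Define the conditional distribution function

$$
\Psi_j(\mathbf t,\mathbf y)=P(Y_j\le y_j\mid \mathbf T=\mathbf t,\ Y_l=y_l\text{ for }l\ne j),
$$

taking its continuous version. It involves observable quantities only.

**Theorem 1.** *In model (1), for every $m\ge1$ and all $j,\mathbf t,\mathbf y$,*

$$
v_j(\mathbf t,\mathbf y)=-\frac{\partial\Psi_j(\mathbf t,\mathbf y)/\partial t_j}{\partial\Psi_j(\mathbf t,\mathbf y)/\partial y_j}. \tag{3}
$$

To read (3), draw the quantile curves of a measurement against its time, conditional on the subject's other visits. This is a conditional growth chart in the spirit of Wei and He (2006). The best prediction of the subject's true velocity is the slope of the curve through $(t_j,y_j)$. Individuals need not follow these curves, and the chart needs no correction for measurement error.

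### 2.3 Which Best Predictors Are Identified

For $1\le r\le\infty$, let $\mathcal P_r$ be the set of laws with compact support in $C^r[0,1]$. Fix $f$ and $g$. Two laws of $X$ are *$m$-equivalent* if they give the same law of $(\mathbf T,\mathbf Y)$. A quantity is *identified in $\mathcal P_r$* if it agrees for all $m$-equivalent pairs in $\mathcal P_r$. If $m\ge2$ and the errors have mean zero, fixing $g$ loses no generality (Remark A.1).

**Theorem 2.** *Let $F$ be continuous on $C^r[0,1]$, and let $t_1,\dots,t_m$ be distinct. The function $F_\pi(\mathbf t,\cdot)$ is identified in $\mathcal P_r$ if and only if*

$$
F(x)=\sum_{S\subseteq\{1,\dots,m\}}h_S(x(\mathbf t))\prod_{j\in S}x'(t_j) \tag{4}
$$

*for some continuous functions $h_S$ on $\mathbb R^m$.*

The linear features with identified best predictors therefore form a space of dimension $2m$, spanned by the $x(t_j)$ and $x'(t_j)$. Accelerations are excluded, even at the visits. The conditional covariance of the velocities at two different visits is identified, but the conditional variance of either one is not.

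The ambiguity remains when the data are exactly Gaussian.

**Corollary 1.** *Let $m\ge2$, let $g$ be Gaussian, and let $\pi$ be a nondegenerate Gaussian law on the polynomials of degree at most $K$, where $K\ge2m$. There is an $m$-equivalent law $\pi'$, with the same mean, covariance and derivative eigenfunctions, that has the following property. For every $\mathbf t$ with distinct entries, the BLUP of at least one DPC is not its best predictor under $\pi'$.*

By Theorem 1, the BLUPs of the velocities at the visits remain optimal under $\pi'$.

### 2.4 Which Population Dynamics Are Identified

Fix $t\in[0,1]$ and an integer $\nu\ge0$. Put $x_k=x^{(k)}(t)/k!$ and $J(x)=(x_0,\dots,x_\nu)$. On functions of $(x_0,\dots,x_\nu)$, let $\partial_k=\partial/\partial x_k$, with $\partial_k=0$ for $k>\nu$.

**Theorem 3.** *Let $F$ be continuous on $\mathbb R^{\nu+1}$ with at most polynomial growth. Then $EF(J(X))$ is identified in $\mathcal P_\infty$ if and only if*

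$$
\det\big(\partial_{i_a+j_b}\big)_{a,b=0}^{m}\,F=0 \tag{5}
$$

*in the sense of distributions, for all integers $0\le i_0<\dots<i_m$ and $0\le j_0<\dots<j_m$.*

The nonlinear dynamic equation of order $\nu\ge1$ is

$$
X^{(\nu)}(t)=E\{X^{(\nu)}(t)\mid X(t),\dots,X^{(\nu-1)}(t)\}+\text{residual}. \tag{6}
$$

For $\nu=1$ this is the model of Verzelen, Tao and Müller (2012).

**Corollary 2.** *In $\mathcal P_\infty$, with $m$ visits per subject, the following hold.*

*(i) The law of $X^{(\nu)}(t)$ is identified if and only if $m\ge\nu+1$. If $m\le\nu$ and $F$ is continuous with polynomial growth, then $EF(X^{(\nu)}(t))$ is identified exactly when $F$ is a polynomial of degree at most $m$.*

*(ii) The conditional moment $E[\{X^{(m)}(t)\}^d\mid X(t),\dots,X^{(m-1)}(t)]$ is identified if and only if $d\le m$.*

*(iii) The regression function in (6) is identified if and only if $m\ge\nu$.*

*(iv) Every moment $E\prod_{l=1}^dX^{(\nu_l)}(t)$ with $\sum_l\nu_l<m(m+1)$ is identified, whatever the number $d$ of factors. The bound is sharp.*

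For example, two visits determine the conditional mean and variance of acceleration given position and velocity. They do not determine the third moment of acceleration, even unconditionally.

## 3. Estimation of Velocities

By symmetry it suffices to estimate $v_1=q/p$, where $q=v_1p$. The estimator uses a smoothness order $\alpha>1$ for the curves, a smoothness order $s$ for $g$, and a bound $B$ on the velocities. It does not otherwise involve $\pi$, $f$ or $g$. Fix an integer $R>\max(\alpha,s)$ and a target point $(\mathbf t,\mathbf y)$.

**Kernels in time.** Let $\Pi_a(t,u)$ be the kernel of the $L^2[0,1]$ projection onto piecewise polynomials of degree at most $R$ on $2^a$ equal intervals. With $\Pi_{-1}=0$, put

$$
k_a=\Pi_a-\Pi_{a-1},\qquad k_a^*=\partial k_a/\partial t,\qquad a\ge0.
$$

Derivatives at the knots are one-sided.

**Kernels in the response.** Let $L$ be infinitely differentiable and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,R$. Set $L_b(z)=2^bL(2^bz)$ for $b\ge0$ and $L_{-1}=0$, and put

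$$
\kappa_b=L_b-L_{b-1},\qquad \kappa_b^*(z)=1\{b=0,\ y_1\ge0\}-\int_{-\infty}^z\kappa_b .
$$

**Coefficients.** Let $n_0=\lfloor n/2\rfloor$. For $i\le n_0$, let $C_{ij}$ be the set of points in $[0,1]$ whose nearest neighbor among $T_{1j},\dots,T_{n_0j}$ is $T_{ij}$. The visits keep their i.i.d. labels and are not sorted within subjects. For multi-indices $\mathbf a,\mathbf b\in\{0,1,\dots\}^m$, define

$$
\hat\theta_{\mathbf{ab}}=\frac1{n_0}\sum_{i=1}^{n_0}\prod_{j=1}^m\Big\{n_0\,\kappa_{b_j}(y_j-Y_{ij})\int_{C_{ij}}k_{a_j}(t_j,u)\,du\Big\}. \tag{7}
$$

Define $\hat\theta^*_{\mathbf{ab}}$ in the same way, with $\kappa^*_{b_1}$ and $k^*_{a_1}$ in the first factor. As in (3), this integrates in $y_1$ and differentiates in $t_1$.

**Resolution.** The next $n_0$ subjects are used to reduce the resolution in the tails. Let $I_z=[z,\infty)$ for $z\ge0$ and $I_z=(-\infty,z]$ for $z<0$. Put

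$$
\hat H(z)=\frac{1+\#\{n_0<i\le2n_0:\ Y_{i1}\in I_z\}}{n_0+1},\qquad N=n_0\prod_{j=1}^m\hat H(y_j),
$$

$$
S_{\mathbf{ab}}=\prod_{j=1}^m2^{-sb_j-\alpha(a_j-b_j)_+},\qquad V_{\mathbf{ab}}=\frac1N\prod_{j=1}^m2^{a_j+b_j}.
$$

Summing over the finite set $\mathcal I=\{(\mathbf a,\mathbf b):V_{\mathbf{ab}}\le S_{\mathbf{ab}}^2\}$, let

$$
\hat p=\sum_{\mathcal I}\hat\theta_{\mathbf{ab}},\qquad \hat q=\sum_{\mathcal I}\hat\theta^*_{\mathbf{ab}}.
$$

The estimate $\hat v_1(\mathbf t,\mathbf y)$ is $\hat q/\hat p$ truncated to $[-B,B]$ if $\hat p>0$, and zero otherwise.

## 4. Asymptotic Results

For a predictor $\hat v$ built from the sample and applied to an independent subject, the excess risk is

$$
\begin{aligned}
\mathcal R(\hat v)&=E\{\hat v(\mathbf T,\mathbf Y)-X'(T_1)\}^2-E\{v_1(\mathbf T,\mathbf Y)-X'(T_1)\}^2\\
&=E\{\hat v(\mathbf T,\mathbf Y)-v_1(\mathbf T,\mathbf Y)\}^2.
\end{aligned}
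$$

A subject in the sample is covered by leaving it out of the fit.

Let $\|\cdot\|_{\alpha,I}$ be the Hölder norm on an interval $I$. It controls the derivatives up to order $\ell=\lceil\alpha\rceil-1$ and the $(\alpha-\ell)$-Hölder seminorm of the last one. We omit $I=[0,1]$ from the notation. Put

$$
\beta=\frac{2(\alpha-1)}{2\alpha+1},\qquad U_z=[z-B-1,\ z+B+1].
$$

Define upper and lower envelopes of the error law by

$$
A(z)=\|g\|_{s,U_z}+P(\epsilon\in I_z\cup U_z),\qquad \underline g(z)=\inf_{U_z}g.
$$

The assumptions are as follows.

**(A1)** $\|X\|_\alpha\le B$ almost surely, where $\alpha>1$.

**(A2)** $s>2(\alpha-1)/3$, and $\int A(z)^2\,\underline g(z)^{-1-\beta}\,dz\le M<\infty$.

Since $\beta<1$, condition (A2) holds for every Gaussian or logistic density. It also holds for Student densities with more than $2\alpha$ degrees of freedom, and for Laplace densities, with $s=1$, when $\alpha<5/2$. The design density need not be smooth.

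**Theorem 4.** *Fix $m\ge1$.*

*(a) Under (A1) and (A2), for all $n\ge4$,*

$$
\mathcal R(\hat v_1)\le\sup_{\mathbf t\in[0,1]^m}E\int(\hat v_1-v_1)^2(\mathbf t,\mathbf y)\,p(\mathbf y\mid\mathbf t)\,d\mathbf y\le Cn^{-\beta}.
$$

*The constant $C$ depends only on $m,\alpha,s,B,M,f_0$ and the kernels.*

*(b) Suppose instead that $\|X\|_\alpha$ has finite moments of all orders, where $\alpha>1$, and that $\|g\|_{s,\mathbb R}<\infty$ with $s>2(\alpha-1)/3$. Then $\hat q/\hat p-v_1=O_p(n^{-\beta/2})$ at every $(\mathbf t,\mathbf y)$.*

Part (b) includes Gaussian processes with paths of Hölder order $\alpha$, observed with Gaussian errors.

**Theorem 5.** *Fix $m\ge1$, $\alpha>1$ and $B>0$. Let $f$ be uniform, and let $g$ be known and have finite Fisher information for location. There is $c>0$ such that, for all $n\ge1$,*

$$
\inf_{\hat v}\ \sup_{\pi\text{ satisfying (A1)}}\mathcal R(\hat v)\ge cn^{-\beta}.
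$$

*This holds even if $\pi$ is known to be a point mass.*

Thus $n^{-\beta}$ is the exact minimax order, with no logarithmic factor. Estimating the slope of one curve common to all subjects, with known Gaussian errors, is already as hard in order as the problem with $\pi$, $f$ and $g$ all unknown.

For $\alpha=3$ the root mean squared rate is $n^{-2/7}$. The faster rate stated for the mean derivative in Theorem 1 of the arXiv version of Dai, Müller and Tao (2018) omits a factor $1/h_\mu$ from its stochastic term, so it is not a benchmark for these results.

The constant in Theorem 4 depends on $m$, and we make no claim for growing $m$. We also do not claim that the threshold $2(\alpha-1)/3$ is sharp. Some condition on the errors is needed, because without errors the worst-case excess risk does not tend to zero (Remark A.2).

## 5. Examples

**Gaussian data.** Let $m=1$, and let $X$ be Gaussian with mean $\mu$ and smooth covariance $G$. Let the errors be $N(0,\sigma^2)$. The quantile curves are $\mu(t)+z\{G(t,t)+\sigma^2\}^{1/2}$, and (3) gives

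$$
v_1(t,y)=\mu'(t)+\frac{G^{(1,0)}(t,t)}{G(t,t)+\sigma^2}\{y-\mu(t)\}.
$$

This is the BLUP.

**Three subpopulations.** Let $m=1$, and let $X(t)$ equal $t-1$, $-2t$ or $t+1$, each with probability $1/3$. At $t=0$, level and velocity are uncorrelated. The BLUP is therefore zero, with mean squared error $2$ at every noise level. Formula (3) gives

$$
v_1(0,y)=\frac{g(y+1)-2g(y)+g(y-1)}{g(y+1)+g(y)+g(y-1)}.
$$

For $N(0,\sigma^2)$ errors, its mean squared error tends to zero as $\sigma\to0$. At fixed $\sigma$, a gap between the two predictors persists for $t$ near zero by continuity. The BLUP thus has a positive excess risk that no sample size removes, whereas $\mathcal R(\hat v_1)=O(n^{-\beta})$.

## Appendix

### A.1 Proofs and Auxiliary Results for Section 2

**Proof of Theorem 1.** Let $G_\epsilon$ be the distribution function of the errors. Then

$$
\Psi_j(\mathbf t,\mathbf y)=\frac{E\{G_\epsilon(y_j-X(t_j))\prod_{l\ne j}g(y_l-X(t_l))\}}{E\prod_{l\ne j}g(y_l-X(t_l))}.
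$$

The denominator is positive and depends on neither $t_j$ nor $y_j$. Since $g$ is bounded and continuous and $E\sup|X'|<\infty$, the numerator can be differentiated under the expectation. Its derivative in $y_j$ is $p$, and its derivative in $t_j$ is $-v_jp$. ∎

**Lemma 1.** *Suppose that $\eta=\pi-\pi'$ has compact support in $C^r[0,1]$. Then $\pi$ and $\pi'$ are $m$-equivalent if and only if they give the same law of $X(\mathbf t)$ for every $\mathbf t$. In that case, for continuous integrable $F$, we have $F_\pi(\mathbf t,\cdot)=F_{\pi'}(\mathbf t,\cdot)$ if and only if*

$$
\int F(x)h(x(\mathbf t))\,d\eta(x)=0\quad\text{for all continuous }h. \tag{8}
$$

*Proof.* Suppose that a compactly supported signed measure on $\mathbb R^m$ has zero convolution with $g^{\otimes m}$. Its Fourier transform is entire and vanishes near the origin, so the measure is zero.

Since $f>0$ and $p$ is continuous, equivalence means that the two conditional densities agree everywhere. Apply the preceding observation to the images of $\eta$ and $F\,d\eta$ under $x\mapsto x(\mathbf t)$, and use (2). ∎

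The next lemma constructs perturbations that $m$ visits cannot detect. Let $P_0,\dots,P_m$ and $Q_0,\dots,Q_m$ be polynomials, and let $\mathcal V$ be a finite-dimensional space of polynomials containing all $P_aQ_b$. For $P\in\mathcal V$, let $\partial_P$ be the directional derivative along $P$ of functions on $\mathcal V$. Put

$$
D=\det(\partial_{P_aQ_b})_{a,b=0}^m .
$$

**Lemma 2.** *For $\rho\in C_c^\infty(\mathcal V)$, the signed measure $(D\rho)(x)\,dx$ has zero image under $x\mapsto x(\mathbf t)$ for every $\mathbf t\in[0,1]^m$. Consequently, if $\Phi$ is continuous and $E\Phi(X)$ is identified in $\mathcal P_r$, then $D\Phi=0$ as a distribution on $\mathcal V$.*

*Proof.* Let $\omega(x)=\sum_{j=1}^mc_jx(t_j)$. Integration by parts gives

$$
\int e^{\omega}D\rho=(-1)^{m+1}\det\{\omega(P_aQ_b)\}\int e^\omega\rho .
$$

The matrix $\{\omega(P_aQ_b)\}$ has order $m+1$ and is a sum of $m$ matrices of rank at most one. Its determinant vanishes, so the image measure has zero Laplace transform.

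In particular, $D\rho$ has integral zero. Unless it vanishes, its normalized positive and negative parts are $m$-equivalent members of $\mathcal P_r$. Hence $\int\Phi\,D\rho=0$ for all $\rho$. ∎

**Proof of Theorem 2.** *Sufficiency.* Let $\eta$ be the difference of an equivalent pair. By (8) and polynomial approximation on compact sets, it is enough to show that

$$
\int\prod_jx(t_j)^{d_j}\prod_{j\in S}x'(t_j)\,d\eta=0
$$

for all $S$ and all nonnegative integers $d_j$. By Lemma 1,

$$
\int\prod_{j\in S}x(t_j)^{d_j+1}\prod_{j\notin S}x(t_j)^{d_j}\,d\eta=0
$$

for every $\mathbf t$. Differentiate once in each $t_j$ with $j\in S$.

*Necessity.* Let $w(u)=\prod_j(u-t_j)$, and let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials for the nodes $t_j$. For an arbitrary polynomial $Q$, take

$$
P_0=w,\qquad Q_0=wQ,\qquad P_j=Q_j=\ell_j\quad(1\le j\le m).
$$

With $\omega$ as above, the matrix $\{\omega(P_aQ_b)\}$ is $\operatorname{diag}(0,c_1,\dots,c_m)$. By (8), the mean of $Fe^\omega$ is identified. Lemma 2 therefore gives

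$$
\det\big\{(\partial_{P_aQ_b})+\operatorname{diag}(0,c_1,\dots,c_m)\big\}F=0 \tag{9}
$$

on every sufficiently large $\mathcal V$. This holds for all real $c_1,\dots,c_m$, so each coefficient of this polynomial in the $c_j$ vanishes.

The coefficient of $c_1\cdots c_m$ gives $\partial_{w^2Q}F=0$. Thus $F$ is unchanged when a polynomial multiple of $w^2$ is added to a polynomial argument. Let $\mathcal Hx$ be the Hermite interpolant, of degree at most $2m-1$, that matches $x(\mathbf t)$ and $x'(\mathbf t)$. We have shown that $F(x)=F(\mathcal Hx)$ for polynomials $x$. Density and continuity extend this to $C^r[0,1]$. Hence $F$ is a continuous function of $(x(\mathbf t),x'(\mathbf t))\in\mathbb R^{2m}$.

Now take $Q=1$. The coefficient of $\prod_{l\ne j}c_l$ in (9) gives

$$
(\partial_{w^2}\partial_{\ell_j^2}-\partial_{w\ell_j}^2)F=0,
$$

and so $\partial_{w\ell_j}^2F=0$. The polynomial $w\ell_j$ vanishes at all nodes, and its derivative is nonzero at $t_j$ and zero at the other nodes. Therefore $F$ is affine in $x'(t_j)$ when the other $2m-1$ coordinates are fixed. This holds for every $j$, which is equivalent to (4). ∎

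Geometrically, the first step reflects Terracini's lemma. The functionals $x(t_j)$ and $x'(t_j)$ span the generic tangent space to the set of linear combinations of $m$ point evaluations.

**Proof of Corollary 1.** Let $\mathcal V$ be the space of polynomials of degree at most $K$. Take $P_a(u)=Q_a(u)=u^a$ and a nonzero test function $\rho\ge0$. For small $\delta>0$, the measure $\pi'=\pi+\delta(D\rho)\,dx$ is a probability law. By Lemma 2 it has the same $m$-dimensional marginals as $\pi$, hence the same mean and covariance.

Given distinct $t_j$, the polynomials $w,\ell_1,\dots,\ell_m$ form a basis of the polynomials of degree at most $m$. So $D$ is a nonzero multiple of the operator used in the preceding proof with $Q=1$. For linear $F$, expanding the determinant in (9) gives

$$
D(Fe^\omega)=c(\mathbf t)\,c_1\cdots c_m\,F(w^2)\,e^\omega,\qquad c(\mathbf t)\ne0.
$$

Choose $F(x)=x'(u)$ with $(w^2)'(u)\ne0$. Then (8) fails, so the best predictors of the polynomial $X'$ differ under $\pi$ and $\pi'$. Both laws have the same finite eigenbasis for $X'$, so the best predictors of some DPC differ. The BLUP is the same under both laws and is best under $\pi$. ∎

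For Theorem 3 we use the classical description of the secant ideals of the rational normal curve (Eisenbud 1988, Section 4; Iarrobino and Kanev 1999, Section 1.3).

**Lemma 3.** *Let $K\ge2m$. Suppose that a polynomial in $\xi_0,\dots,\xi_K$ vanishes whenever $\xi_k=\sum_{j=1}^mc_ju_j^k$ for $0\le k\le K$, with arbitrary $c_j$ and $u_j$. Then it belongs to the ideal generated by the minors of order $m+1$ of the matrix $(\xi_{i+j})_{0\le i\le m,\ 0\le j\le K-m}$.*

**Proof of Theorem 3.** Necessity follows from Lemma 2 with $P_a(u)=(u-t)^{i_a}$ and $Q_b(u)=(u-t)^{j_b}$.

For sufficiency, let $\eta$ be the difference of an equivalent pair in $\mathcal P_\infty$. Gaussian convolutions of $F$ are entire, satisfy (5), and converge to $F$ locally uniformly as the variance tends to zero. The operators in (5) are homogeneous, so each homogeneous Taylor component of an entire solution is again a solution. Since $J$ is bounded on the support of $\eta$, we may assume that $F$ is a homogeneous polynomial of some degree $d\ge1$.

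For $\mathbf k=(k_1,\dots,k_d)$, put $\eta_{\mathbf k}=\int x_{k_1}\cdots x_{k_d}\,d\eta$. For each integer $W\ge0$, define

$$
Z_W(\xi)=\sum_{k_1+\dots+k_d=W}\eta_{\mathbf k}\,\xi_{k_1}\cdots\xi_{k_d}.
$$

Take $u_1,\dots,u_m$ all positive if $t<1$, and all negative if $t=1$. By Lemma 1,

$$
\int\Big\{\sum_{j=1}^mc_j\,x(t+\lambda u_j)\Big\}^d d\eta=0
$$

for all small $\lambda\ge0$. The left side is infinitely differentiable in $\lambda$. Its Taylor coefficient of order $W$ at zero is $Z_W$ evaluated at $\xi_k=\sum_jc_ju_j^k$. This polynomial in $(c,u)$ vanishes on an open set, hence identically.

Apply Lemma 3 with $K\ge\max(W,2m,\nu)$. It shows that $Z_W(\partial)$ is a combination of the operators in (5), with constant-coefficient differential operators as multipliers. Thus $Z_W(\partial)F=0$. Finally, Taylor's formula for a homogeneous polynomial gives

$$
\int F(J(x))\,d\eta=\frac1{d!}\sum_{\mathbf k}\eta_{\mathbf k}\,\partial_{k_1}\cdots\partial_{k_d}F=\frac1{d!}\sum_{W=0}^{\nu d}Z_W(\partial)F=0.\qquad∎
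$$

**Proof of Corollary 2.** (i) If $\nu<m$, the last row of every matrix in (5) is zero. The whole law of $J(X)$ is then identified.

Now let $\nu\ge m$. On functions of $x_\nu$ alone, each determinant acts as a multiple of $\partial_\nu^{m+1}$. For rows $0,\dots,m$ and columns $\nu-m,\dots,\nu$, that multiple is $\pm1$. So (5) says that $F$ is a polynomial of degree at most $m$.

(ii) Take $\nu=m$. A nonzero determinant requires $i_m+j_0\le m$ and $i_0+j_m\le m$, which forces $i_a=j_a=a$ for all $a$. That determinant is $\pm\partial_m^{m+1}$. Hence the mean of $h(x_0,\dots,x_{m-1})x_m^d$ is identified for all bounded continuous $h$ exactly when $d\le m$. The law of the conditioning vector is identified by the proof of (i).

(iii) Sufficiency follows from (ii), using only $\nu$ of the visits.

For $m<\nu$, take polynomials of degree at most $K=\max(\nu,2m)$, and let $\pi$ make $x_0,\dots,x_K$ independent and uniform on $[-1,1]$. The regression function in (6) is then zero. Let $D=\det(\partial/\partial x_{a+b})_{a,b=0}^m$ and $F=x_\nu x_m^{m+1}$. In each term of $D$ the $m+1$ indices sum to $m(m+1)$, so

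$$
DF=\pm(m+1)!\,x_\nu.
$$

Choose a nonzero test function $\rho\ge0$ supported in the interior of the cube, where $x_\nu>0$. For small $\delta>0$, the law $\pi'=\pi+\delta(D\rho)\,dx$ is $m$-equivalent to $\pi$ and has the same null sets. Under $\pi'$ the mean of $F$ is nonzero, so its regression function is not zero.

(iv) In each term of a determinant in (5), the indices sum to $\sum_ai_a+\sum_bj_b\ge m(m+1)$. Such a term annihilates every monomial with a smaller index sum. By (i), $E\{X^{(m)}(t)\}^{m+1}$ is not identified, which proves sharpness. ∎

**Remark A.1.** If $m\ge2$, $\pi\in\mathcal P_r$ and $E\epsilon=0$, the data determine $g$ by the argument of Kotlarski (1967). By continuity they determine the characteristic function of $(Y_1,Y_2)$ at $t_1=t_2=t$, namely

$$
\psi(a,b)=\psi_{X(t)}(a+b)\psi_\epsilon(a)\psi_\epsilon(b).
$$

Near zero, $\partial_a\log\psi(0,b)=(\log\psi_{X(t)})'(b)$. This determines the entire function $\psi_{X(t)}$. Its zeros are isolated, so $\psi_\epsilon$ is determined as well.

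### A.2 Proofs and Auxiliary Results for Section 4

Below, $C$ denotes constants with the dependence stated in Theorem 4(a). Put $g_b=\kappa_b*g$, $g_b^*=\kappa_b^**g$ and $\mathbf A=\prod_jA(y_j)$. Define

$$
\theta_{\mathbf{ab}}=E\prod_{j=1}^m\int k_{a_j}(t_j,u)\,g_{b_j}(y_j-X(u))\,du,
$$

and define $\theta^*_{\mathbf{ab}}$ by using $k^*_{a_1}$ and $g^*_{b_1}$ in the first factor.

**Lemma 4.** *Under (A1) and (A2),*

$$
|\theta_{\mathbf{ab}}|\le C\mathbf AS_{\mathbf{ab}},\qquad |\theta^*_{\mathbf{ab}}|\le C2^{a_1-b_1}\mathbf AS_{\mathbf{ab}}.
$$

*Moreover, $\sum\theta_{\mathbf{ab}}=p$ and $\sum\theta^*_{\mathbf{ab}}=q$, with absolute convergence.*

*Proof.* By scaling,

$$
\int|k_a(t,u)|\,du\le C,\qquad\int k_a(t,u)^2\,du\le C2^a. \tag{10}
$$

For $a\ge1$, the function $k_a(t,\cdot)$ is supported in an interval of length $2^{1-a}$ and annihilates polynomials of degree at most $R$. Taylor's theorem gives

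$$
\Big|\int k_a(t,u)h(u)\,du\Big|\le C\min(\sup|h|,\ 2^{-a\alpha}\|h\|_\alpha), \tag{11}
$$

and this is immediate for $a=0$. Both (10) and (11) also hold for $2^{-a}k_a^*$. If $\|h\|_\alpha<\infty$, polynomial reproduction gives

$$
\sum_a\int k_a(t,u)h(u)\,du=h(t),\qquad \sum_a\int k_a^*(t,u)h(u)\,du=h'(t).
$$

For $b\ge1$, each of $\kappa_b$ and $2^b\kappa_b^*$ has the form $2^b\Lambda(2^b\cdot)$. Here $\Lambda$ is a fixed smooth function, supported in $[-2,2]$ and orthogonal to polynomials of degree below $R$. For $|e|\le B$ and $0\le i\le R$, Taylor expansion of $g$ on $U_z$ and the bound $g\le A(z)$ on $U_z$ give

$$
|g_b^{(i)}(z-e)|\le C2^{b(i-s)}A(z),\qquad E\kappa_b(z-e-\epsilon)^2\le C2^bA(z). \tag{12}
$$

The same bounds hold at $z=y_1$ for $2^bg_b^*$ and $2^b\kappa_b^*$.

For $b=0$, the unstarred bounds are immediate. The starred ones follow because $(g_0^*)'=-g_0$, and because $\kappa_0^*(y_1-e-\epsilon)$ is bounded and vanishes unless $\epsilon\in I_{y_1}\cup U_{y_1}$.

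Let $\|x\|_\alpha\le B$, and let $h(u)$ be $g_b(z-x(u))$, or $2^bg_b^*(z-x(u))$ with $z=y_1$. The chain rule and (12) give

$$
\sup|h|\le C2^{-bs}A(z),\quad\sup|h'|\le C2^{b(1-s)}A(z),\quad\|h\|_\alpha\le C2^{b(\alpha-s)}A(z). \tag{13}
$$

For fractional $\alpha$, the last bound uses $\min(1,2^b|u-u'|)\le(2^b|u-u'|)^{\alpha-\ell}$. Inserting (13) in (11) and multiplying over $j$ proves the coefficient bounds.

These bounds are summable, since $s>0$ and $\alpha>1$. Sum first over $\mathbf a$ and then over $\mathbf b$, using $\sum_bg_b=g$ and

$$
\frac d{du}\,g_b^*(y_1-x(u))=x'(u)\,g_b(y_1-x(u)).
$$

The two sums are $p$ and $q$. ∎

**Lemma 5.** *Under (A1) and (A2), for $(\mathbf a,\mathbf b)\in\mathcal I$,*

$$
E\{(\hat\theta_{\mathbf{ab}}-\theta_{\mathbf{ab}})^2\mid N\}\le C(\mathbf A^2+\mathbf AN/n)V_{\mathbf{ab}}.
$$

*The same bound, multiplied by $4^{a_1-b_1}$, holds for the starred coefficients.*

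*Proof.* The coefficients (7) are independent of $N$. Let $\mathcal O$ be the collection of order statistics of the $m$ columns $(T_{ij})_{i\le n_0}$. Let $\tau_j(u)$ be the point of column $j$ nearest to $u$, and let $\lambda_j(u)$ be the length of its cell.

That cell lies between the second design points to the left and right of $u$, with an endpoint of $[0,1]$ in place of a missing point. Since $f\ge f_0$, it follows that, uniformly in $u$,

$$
E|u-\tau_j(u)|^2\le Cn^{-2},\qquad E\lambda_j(u)\le Cn^{-1}. \tag{14}
$$

*Conditional mean.* Given $\mathcal O$, the ranks in the $m$ columns are independent uniform permutations. Hence

$$
E(\hat\theta_{\mathbf{ab}}\mid\mathcal O)=E_X\prod_j\int k_{a_j}(t_j,u)\,g_{b_j}\{y_j-X(\tau_j(u))\}\,du.
$$

Replace $\tau_j(u)$ by $u$ one factor at a time. By (10), (13), (14) and Minkowski's inequality,

$$
E\{E(\hat\theta_{\mathbf{ab}}\mid\mathcal O)-\theta_{\mathbf{ab}}\}^2\le C\mathbf A^2\big(2^{\max_jb_j}/n\big)^2\le C\mathbf A^2V_{\mathbf{ab}}.
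$$

The last step uses $N\le n$ and $V_{\mathbf{ab}}\le1$ on $\mathcal I$.

*Conditional variance.* Write (7) as $n_0^{-1}\sum_iW_i$, and work conditionally on $\mathcal O$. Given all ranks, the $W_i$ are independent. Their conditional means are $\chi(\mathbf r_i)$, where $\mathbf r_i$ is the rank vector of subject $i$ and $\chi$ does not depend on $i$.

Let $\chi=\sum_S\chi_S$ be the ANOVA decomposition under the uniform law on $\{1,\dots,n_0\}^m$. In one column, taking the conditional expectation of a centered function of one subject's rank, given another subject's rank, multiplies that function by $-1/(n_0-1)$. Therefore

$$
\operatorname{cov}(W_1,W_2\mid\mathcal O)=\sum_{S\ne\emptyset}\Big(\frac{-1}{n_0-1}\Big)^{|S|}E(\chi_S^2\mid\mathcal O)\le\frac{\operatorname{var}(W_1\mid\mathcal O)}{(n_0-1)^2}.
$$

This gives Owen's bound, $\operatorname{var}(\hat\theta_{\mathbf{ab}}\mid\mathcal O)\le E(W_1^2\mid\mathcal O)/(n_0-1)$.

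By the Cauchy–Schwarz inequality, (10) and (14),

$$
E\Big\{n_0\int_{C_{1j}}k_{a_j}(t_j,u)\,du\Big\}^2\le n_0\int k_{a_j}(t_j,u)^2\,E\lambda_j(u)\,du\le C2^{a_j}.
$$

Now use (12) conditionally on the curve and the times, and then the independence of the columns. The result is

$$
EW_1^2\le C\mathbf A\prod_j2^{a_j+b_j}=C\mathbf ANV_{\mathbf{ab}}.
$$

This proves the first claim. The kernels $2^{-a}k_a^*$ and $2^b\kappa_b^*$ obey all the bounds just used, which proves the second. ∎

**Lemma 6.** *If $\alpha>1$ and $s>2(\alpha-1)/3$, then for every $N>0$,*

$$
\sum_{\mathbf a,\mathbf b}(1+2^{a_1-b_1})\min(S_{\mathbf{ab}},V_{\mathbf{ab}}^{1/2})\le CN^{-\beta/2}.
$$

*Proof.* Put $r_j=a_j-b_j$, and enlarge the sum by letting each $r_j$ range over $\mathbb Z$. The condition on $s$ says that $\delta=s(1-\beta)-\beta$ is positive. We have

$$
\min(S_{\mathbf{ab}},V_{\mathbf{ab}}^{1/2})\le S_{\mathbf{ab}}^{1-\beta}V_{\mathbf{ab}}^{\beta/2}=N^{-\beta/2}\prod_j2^{-\delta b_j}\,2^{\beta r_j/2-\alpha(1-\beta)(r_j)_+}. \tag{15}
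$$

Since $0<\beta/2<\alpha(1-\beta)$, each factor is summable over $(b_j,r_j)$. This handles the part with weight one.

For the part with weight $2^{r_1}$, sum first over $r_1$. For any $\gamma_1,\gamma_2>0$,

$$
\sum_{r\in\mathbb Z}2^r\min(\gamma_12^{-\alpha r},\ \gamma_22^{r/2})\le C\gamma_1^{1-\beta}\gamma_2^{\beta}. \tag{16}
$$

Indeed, the terms decrease geometrically on both sides of the point where $2^{r(\alpha+1/2)}=\gamma_1/\gamma_2$, and $1-\beta=3/(2\alpha+1)$.

Use $2^{-\alpha(r_1)_+}\le2^{-\alpha r_1}$, and apply (16) with $\gamma_1$ and $\gamma_2$ equal to the values of $S_{\mathbf{ab}}$ and $V_{\mathbf{ab}}^{1/2}$ at $r_1=0$. What remains is the right side of (15) at $r_1=0$, which is summable over the other indices. ∎

**Proof of Theorem 4.** (a) Apply Lemma 5 on $\mathcal I$ and Lemma 4 on its complement. Minkowski's inequality and Lemma 6 give

$$
E\{(\hat p-p)^2+(\hat q-q)^2\mid N\}\le C(\mathbf A^2N^{-\beta}+\mathbf AN^{1-\beta}/n). \tag{17}
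$$

Let $H(z)=P(Y_{11}\in I_z)$ and $\mathbf H=\prod_jH(y_j)$. Since $|X|\le B$, we have $\underline g\le H\le A$. Standard binomial moment bounds give

$$
E\hat H(z)^{-m}\le m!\,H(z)^{-m},\qquad E\hat H(z)^m\le C\{H(z)+1/n\}^m.
$$

Let $\mathcal Y$ be the set of $\mathbf y$ with $H(y_j)\ge1/n$ for all $j$. On $\mathcal Y$, the inequalities of Hölder and Jensen yield $EN^{-\beta}\le C(n\mathbf H)^{-\beta}$ and $EN^{1-\beta}\le C(n\mathbf H)^{1-\beta}$. Since $\mathbf H\le\mathbf A$, (17) implies

$$
E\{(\hat p-p)^2+(\hat q-q)^2\}\le Cn^{-\beta}\mathbf A^2\mathbf H^{-\beta},\qquad\mathbf y\in\mathcal Y. \tag{18}
$$

Next, note that $|v_1|\le B$. If $\hat p\ge p/2$, then

$$
|\hat v_1-v_1|\le2(|\hat q-q|+B|\hat p-p|)/p.
$$

Otherwise $|\hat v_1-v_1|\le2B\le4B|\hat p-p|/p$. Also $p\ge\prod_j\underline g(y_j)$. Combining these facts with (18) and (A2),

$$
E\int_{\mathcal Y}(\hat v_1-v_1)^2p\,d\mathbf y\le Cn^{-\beta}\Big(\int A^2\underline g^{-1-\beta}\Big)^m\le Cn^{-\beta}.
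$$

Each marginal density of $p(\cdot\mid\mathbf t)$ is at most $A$. The complement of $\mathcal Y$ therefore contributes at most

$$
4B^2m\int_{\{H<1/n\}}A\le Cn^{-\beta}\int AH^{-\beta}\le Cn^{-\beta}\int A^2\underline g^{-1-\beta}\le Cn^{-\beta}.
$$

All bounds are uniform in $\mathbf t$, which proves (a).

(b) Replace $A$ by the constant $1+\|g\|_{s,\mathbb R}$. Then (12) holds for all real $e$, and (13) holds for every path with an extra factor $(1+\|x\|_\alpha)^R$. Products of these factors have finite expectation, so Lemmas 4 and 5 and the bound (17) remain valid.

For fixed $\mathbf y$, positivity of $g$ gives $H(y_j)>0$, so (18) holds for large $n$. Thus $\hat p-p$ and $\hat q-q$ are $O_p(n^{-\beta/2})$. The claim follows because $p>0$. ∎

**Proof of Theorem 5.** Let $\pi$ be the point mass at $x$, so that $v_1=x'(t_1)$. For $\mathbf y\in[0,1]^m$,

$$
p(\mathbf y\mid\mathbf t)\ge c_0:=\Big(\min_{[-B,B+1]}g\Big)^m>0.
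$$

Given $\hat v$ with finite risk, let $\bar v(t_1)$ be its average over $t_2,\dots,t_m$ and $\mathbf y\in[0,1]^m$. This is an estimator based on the sample alone, and Jensen's inequality gives

$$
\mathcal R(\hat v)\ge c_0E\int_0^1(\bar v-x')^2 .
$$

The sample consists of $nm$ independent regression observations, so we are in the setting of Stone (1982). For completeness, take a nonzero $\psi\in C_c^\infty(0,1)$, let $K=\lceil n^{1/(2\alpha+1)}\rceil$, and set

$$
x_\zeta(t)=\delta K^{-\alpha}\sum_{l=0}^{K-1}\zeta_l\,\psi(Kt-l),\qquad\zeta\in\{0,1\}^K.
$$

For small $\delta$ these curves satisfy (A1). If $I(g)$ is the Fisher information, the squared Hellinger distance between $g$ and its translate by $e$ is at most $I(g)e^2/4$. Changing one $\zeta_l$ therefore changes the law of the sample by at most $C\delta^2nmK^{-2\alpha-1}$ in squared Hellinger distance. This is at most $1/2$ for small $\delta$.

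The same change moves $x_\zeta'$ by a constant multiple of $K^{1-2\alpha}$ in squared $L^2$ norm, and the changes for different $l$ have disjoint supports. Assouad's lemma gives a maximum risk of at least $c'K^{2-2\alpha}\ge cn^{-\beta}$. ∎

**Remark A.2.** Suppose there are no measurement errors. Let $\rho$ be a law with a density on the polynomials of degree at most $2m-1$, supported in the ball of (A1). Let $\pi$ be uniform on $2n$ independent draws from $\rho$.

Almost surely $X(T_1)$ reveals which of these curves was drawn, so the best predictor has zero error. With probability at least $1/2$, however, the new subject's curve does not occur in the sample. After averaging over $\pi$, it is on that event a draw from $\rho$ independent of the sample. Every predictor thus has worst-case excess risk at least

$$
\tfrac12E\operatorname{var}_\rho\{X'(T_1)\mid\mathbf T,X(\mathbf T)\}>0
$$

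for all $n$.
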